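# A Time-Shift Proof of the Predictive Control Barrier Function Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Breeden and Panagou that their predictive safety function is a Control Barrier Function (CBF). As in the original statement, the CBF inequality is required almost everywhere, and the class-$\mathcal K$ function need not be continuous. The proof slides the prediction horizon along a fixed nominal path and uses no sensitivity formulas. It requires only absolute continuity of the predictive function and an upper bound on the growth rate of the constraint along nominal paths. Two examples satisfy all the original hypotheses but admit no continuous class-$\mathcal K$ function, so the theorem becomes false if continuity is added to the definition. Continuity is recovered when the margin function has zero initial slope and the original sensitivity hypotheses are replaced by a non-cancellation condition.

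## I. Introduction

A Control Barrier Function (CBF) turns a state constraint into an affine inequality on the current input. To make this inequality anticipate future violations, Breeden and Panagou [1] propagate a nominal path, locate the first peak of the constraint along it, and subtract a margin that depends on the time left before the violation. Their main result [1, Thm. 2] states that the resulting function $H^*$ is a CBF.

The argument in [1] differentiates the time of the peak and the time of the violation. This leads to three formulas for the derivative of $H^*$, which are then examined in six cases. We replace all of this with one inequality. Under the nominal input, the predicted constraint values do not change, and only the horizon moves. Hence the peak can rise only at a bounded rate, and the margin can shrink only at a bounded rate. These two bounds prove the theorem, with four of its six hypotheses removed (Theorem 1).

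Our proof uses two features of the definition in [1]: the inequality is imposed almost everywhere, and the class-$\mathcal K$ function $\alpha$ is not required to be continuous. Our $\alpha$ jumps at the origin. We show by example that the hypotheses of [1] can force such a jump, so no proof of that theorem can avoid it. One example also exposes an invalid step in the original argument. For readers who require a continuous $\alpha$, we give corrected hypotheses under which the functions $\alpha$ proposed in [1] do work (Theorem 2).

Testing a barrier inequality with the policy that generates the prediction is a known idea. It gives feasibility of backup CBFs [2, Thm. 2], shows that the infinite-horizon maximum of a constraint along a policy is a CBF [3, Thm. 1], and is used in [1] for paths that are predicted to be safe. The flow identity behind it also appears in the appendix of [1]. Here we apply the idea to unsafe predictions too, and compare the peak and violation times by inequalities instead of differentiating them. The recent work [4] also shifts a prediction window, but it treats a different function and relies on a backup set. We know of no proof of [1, Thm. 2] other than the original.

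Section II fixes the definitions. Section III proves the theorem and its continuous variant. Section IV gives the two examples, and Section V concludes.

## II. Preliminaries

### A. Notations

Following [1], we write $\alpha\in\mathcal K$ if $\alpha:\mathbb R\to\mathbb R$ is strictly increasing and $\alpha(0)=0$. Let $L_gV=\frac{\partial V}{\partial x}g$ and $z_+=\max\{z,0\}$. We begin with a standard fact about level sets (see [5, Secs. 1.7 and 3.1]).

**Lemma 1.** *Let $E\subseteq\mathbb R^d$. For almost every $z\in E$, each function that is differentiable at $z$ and vanishes on $E$ near $z$ has zero gradient at $z$.*

*Proof.* By Lebesgue's density theorem, for almost every $z\in E$ the outer measure of $E$ in a ball centered at $z$, divided by the volume of the ball, tends to one as the radius tends to zero. If the gradient at such a point were nonzero, the function would be positive near $z$ on an open cone with vertex $z$. This cone would miss $E$ near $z$, a contradiction. ∎

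### B. Control Barrier Functions

The system is
$$\dot x=f(t,x)+g(t,x)u, \tag{1}$$
with $t\in\mathcal T=[t_0,t_f]$, $x\in\mathcal X\subseteq\mathbb R^n$ and $u\in\mathbb R^k$. The maps $f$ and $g$ are piecewise continuous in $t$ and locally Lipschitz in $x$. A continuously differentiable function $h$ specifies the constraint $h(t,x)\le0$.

**Definition 1** ([1, Def. 1])**.** An absolutely continuous function $V:\mathcal T\times\mathcal X\to\mathbb R$ is a *CBF* if, for some $\alpha\in\mathcal K$,
$$\inf_{u\in\mathbb R^k}\big[\partial_tV+L_{f+gu}V\big]\le\alpha(-V) \tag{2}$$
at almost every $(t,x)$ with $V(t,x)\le0$.

As in [1], absolute continuity is used only through continuity and differentiability almost everywhere.

### C. The Predictive Safety Function

We now recall the construction in [1]. Fix a nominal feedback $\mu(t,x)$, with the same regularity as $f$. Let $p(\tau;t,x)$ be the solution of (1) under $u=\mu$ with $p(t;t,x)=x$, assumed continuously differentiable in all arguments. The predicted constraint and its sensitivity to the input are
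$$y(\tau;t,x)=h(\tau,p(\tau;t,x)),\qquad a(\tau;t,x)=\frac{\partial y(\tau;t,x)}{\partial x}\,g(t,x).$$
We write $y(\tau)$ and $a(\tau)$ when $(t,x)$ is fixed, and $y'$ for the derivative in $\tau$. Uniqueness of solutions gives the flow identity
$$y\big(\tau;\,t+s,\,p(t+s;t,x)\big)=y(\tau;t,x),\qquad \tau\ge t+s\ge t. \tag{3}$$

Given a horizon length $T>0$, define the following.

- $\mathscr M$ is the set of local maximizers of the restriction of $y$ to $[t,t+T]$.
- $\boldsymbol M$ consists of those $\tau\in\mathscr M$ such that $\tau=t$ or some interval $(\tau-\epsilon,\tau)$ is disjoint from $\mathscr M$. The first peak time is $M=\min\boldsymbol M$.
- A *crossing* is a zero $\eta$ of $y$ such that $y<0$ on some interval $(\eta-\epsilon,\eta)$.
- If $y(M)\le0$, then $R=M$. Otherwise $R$ is the last crossing in $(t,M]$, or $R=t$ if there is none.

Let the margin $m:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be continuously differentiable and nondecreasing, with $m(0)=0$. The predictive safety function is
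$$H^*(t,x)=y(M)-m(R-t). \tag{4}$$

As in [1], the construction presupposes that $M$ and $R$ exist, and that the data and hypotheses extend over every horizon. The choice $R=t$ in the absence of a crossing fills a case left undefined in [1]. It affects only points where $H^*>0$.

The hypotheses of [1, Thm. 2], including its standing assumptions, are the following.

- **(A1)** $h\le h_{\max}\le m(T)$ for some constant $h_{\max}$.
- **(A2)** $H^*$ is absolutely continuous, as are its analogues built from the other elements of $\boldsymbol M$. The elements of $\boldsymbol M$ in $(t,t+T)$ are continuously differentiable in $(t,x)$.
- **(A3)** $m'>0$ on $(0,T)$.
- **(A4)** $y'\le\gamma$ everywhere, for some constant $\gamma$. Without loss of generality, $\gamma\ge0$.
- **(A5)** $a(\eta)\ne0$ for all $\eta\in(t,t+T)\setminus\mathscr M$.
- **(A6)** The gradients $\partial h/\partial x$ at $(\tau,p(\tau))$ and $(\eta,p(\eta))$ have nonnegative inner product whenever $\eta$ is obtained from $\tau$ by the rule that gives $R$ from $M$.

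## III. The Predictive Control Barrier Function Theorem

We first bound the growth of $H^*$ along a nominal path (Section III-A), and then deduce the theorem (Section III-B). Section III-C treats continuous $\alpha$ and is not needed for the main result. Throughout, $DV=\partial_tV+L_{f+g\mu}V$ denotes the derivative under the nominal input.

### A. Sliding the Horizon

**Lemma 2.** *Assume (A4). If $t<t_f$, $H^*(t,x)\le0$, and $H^*$ is differentiable at $(t,x)$, then*
$$DH^*\le\gamma+m'(R-t). \tag{5}$$
*The term $\gamma$ can be omitted if $M<t+T$.*

*Proof.* Let $M_s,R_s,H_s$ be the values of $M,R,H^*$ at the point $(t+s,p(t+s;t,x))$. By (3), they are computed from the same function $y$, on the shifted horizon $[t+s,t+s+T]$. Thus
$$H_s=y(M_s)-m(R_s-t-s),$$
and $DH^*$ is the right derivative of $H_s$ at $s=0$.

Suppose first that $M_s=t+s$ along a sequence $s\downarrow0$. Along this sequence, $H_s=y(t+s)$ and $y'(t+s)\le0$. In the limit, $H_0=y(t)$ and $DH^*=y'(t)\le0$, which suffices.

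Otherwise, $M_s>t+s$ for all small $s>0$. On a closed interval slightly to the right of $t$, the maximum of $y$ can then be attained only at the right endpoint. So $y$ is initially strictly increasing, and $M>t$. Also $R>t$, since either $R=M$ or $m(R-t)\ge y(M)>0$. We claim that, for small $s$,
$$M\le M_s\le M+s,\qquad R_s\ge R. \tag{6}$$

Whether a point of $(t+s,t+T)$ belongs to $\boldsymbol M$ depends only on $y$ near that point, so the answer is the same for both horizons. Hence $M_s=M$ if $M<t+T$, and $M_s\in[t+T,t+T+s]$ if $M=t+T$. This proves the first part of (6).

For the second part, if $y(M_s)\le0$ then $R_s=M_s\ge R$. If $y(M_s)>0$, then $y(M)\ge0$ because $s$ is small. It is then enough to check that $R$ is a crossing, since $R_s$ is the last one in $(t+s,M_s]$. When $y(M)>0$, this holds by definition. When $y(M)=0$, we have $R=M$ and $y\le0$ just to the left of $M$. A zero there would be another local maximizer, which the definition of $\boldsymbol M$ excludes.

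By (6), (A4), and the monotonicity of $m$,
$$H_s-H_0\le\gamma\,(M_s-M)+m(R-t)-m(R-t-s).$$
Divide by $s$ and let $s\downarrow0$. ∎

In words, following the nominal path never brings the peak time or the violation time forward, and it delays the peak no faster than the horizon advances.

### B. The Main Theorem

**Theorem 1.** *If $H^*$ is absolutely continuous and (A4) holds, then $H^*$ is a CBF in the sense of Definition 1. In particular, this is so under (A1)–(A6), which is [1, Thm. 2].*

*Proof.* Let $c=\gamma+\max_{[0,T]}m'$ and $\alpha(z)=z+c\,\operatorname{sgn}z$, so that $\alpha\in\mathcal K$. Take $u=\mu(t,x)$. Almost everywhere on $\{H^*<0\}$, Lemma 2 gives $DH^*\le c\le\alpha(-H^*)$. Almost everywhere on $\{H^*=0\}$, Lemma 1 gives $DH^*=0=\alpha(0)$. ∎

**Remark 1.** The proof shows that the nominal input, which may be unsafe, already satisfies the inequality almost everywhere. Definition 1 alone is therefore not a safety certificate. Forward invariance needs further conditions even when $\alpha$ is continuous (see [6]), and neither of our theorems asserts it.

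### C. Continuous Class-$\mathcal K$ Functions

The argument in [1] ends by proposing any $\alpha\in\mathcal K$ with
$$\alpha(m(\lambda))\ge m'(\lambda)\ \text{ for all }\lambda\in[0,T],\qquad\alpha(m(T))\ge\gamma. \tag{7}$$
At $\lambda=0$, this forces $m'(0)=0$. That argument also needs $L_gH^*\neq0$ when the prediction is unsafe, and Section IV-B shows that this does not follow from (A1)–(A6). We replace (A5) and (A6) by the following condition.

- **(A7)** Wherever $H^*\le0<y(M)$, the vector $a(R)$ is nonzero and $a(M)$ is not a negative multiple of $a(R)$.

Its role is explained by the next identity. This is the input coefficient computed in [1, Lemma 3] with the denominator cleared, and we prove it independently.

**Lemma 3.** *Assume (A2) and (A3). At almost every point with $H^*\le0<y(M)$,*
$$y'(R)\,L_gH^*=y'(R)\,a(M)+m'(R-t)\,a(R). \tag{8}$$

The proof is in the Appendix.

**Theorem 2.** *Assume (A2)–(A4), (A7), and $m'(0)=0$. Then there is a continuous $\alpha\in\mathcal K$ satisfying (7). For every $\alpha\in\mathcal K$ satisfying (7), inequality (2) holds for $V=H^*$ almost everywhere on $\{H^*\le0\}$.*

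*Proof.* By (A3), $m$ is a homeomorphism from $[0,T]$ onto $[0,m(T)]$. Since $m'(0)=0$, the odd extension of
$$\alpha(z)=\Big(1+\frac{\gamma}{m(T)}\Big)z+\max\{m'(\lambda):0\le\lambda\le T,\ m(\lambda)\le z\},\qquad z\ge0,$$
is continuous, belongs to $\mathcal K$, and satisfies (7).

Now fix any $\alpha\in\mathcal K$ satisfying (7). All statements below hold almost everywhere on $\{H^*\le0\}$.

If $y(M)>0$, then $R$ is a crossing in $(t,t+T)$, so $y'(R)\ge0$ and $m'(R-t)>0$. By (A7), the right side of (8) is nonzero. Hence $L_gH^*\ne0$, and the infimum in (2) is $-\infty$.

If $y(M)\le0$, then $R=M$ and $-H^*\ge m(M-t)$. By (7), it suffices to show that $DH^*\le m'(M-t)$ when $M<t+T$, and that $DH^*\le\gamma$ when $M=t+T$. The first bound is Lemma 2. For the second, $H^*$ agrees on the set in question with $y(t+T;t,x)-m(T)$. Lemma 1, applied to the difference, and (3) then give $DH^*=y'(t+T)\le\gamma$. ∎

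**Remark 2.** Suppose that no local maximizer precedes $M$, as is the case when $\mathscr M$ is finite. Then (A5) gives $a\ne0$ on $(t,M)$, and in particular at $R$. Condition (A7) now follows from $a(M)a(R)^{\mathrm T}\ge0$, which is the analogue of (A6) for input sensitivities. For a single input this inequality is automatic, because the continuous scalar $a$ cannot change sign on $(t,M)$.

## IV. Examples

Both examples satisfy (A1)–(A6), and neither admits a continuous $\alpha$. They also show that neither $m'(0)=0$ nor (A7) can be dropped from Theorem 2. In both we take $f=0$ and $\mu=0$, so that $p(\tau;t,x)=x$ and $y(\tau)=h(\tau,x)$.

### A. A Margin with Positive Initial Slope

Let $\dot x=u$ on $\mathcal X=\mathbb R$, with $\mathcal T=[0,2]$, $T=1$, $m(\lambda)=\lambda$, and
$$h(t,x)=-(t-1)^2(2+\tanh x).$$
The only local maximizer is $M=\max\{t,1\}$. Thus $H^*=t-1$ for $t\le1$ and $H^*=h$ for $t\ge1$, which is a Lipschitz function.

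Hypotheses (A1)–(A4) hold with $h_{\max}=0$ and $\gamma=6$. Hypothesis (A5) holds because $a(\eta)=-(\eta-1)^2\operatorname{sech}^2x$ vanishes only at $\eta=1$. Since $h\le0$, the two times in (A6) coincide, so (A6) holds, and (A7) is vacuous.

For $t<1$, the derivative of $H^*$ equals $1$ under every input. So (2) forces $\alpha(z)\ge1$ for all $z>0$.

### B. Cancelling Sensitivities

Let $\mathcal X=(1,2)^3$, $\mathcal T=[0,3]$, $T=2$, $m(\lambda)=\lambda^2$, and
$$h(t,x)=v(t)\cdot x,\qquad v(t)=(1,\,-2^{-t},\,-4^{-t}).$$
For $t\ge0$ we have $h<2<m(T)$ and $0<\partial_th<6$. All inner products $v(\tau)\cdot v(\eta)$ are positive. Hence (A1), (A3), (A4) and (A6) hold.

Since $h(0,x)<0<h(2,x)$, the function $h(\cdot,x)$ has a unique zero $\rho(x)\in(0,2)$, which is smooth in $x$. The only local maximizer is $M=t+2$, and $R=\max\{\rho,t\}$. Therefore
$$H^*(t,x)=h(t+2,x)-(\rho(x)-t)_+^2 .$$
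This function has a bounded continuous gradient, so (A2) holds. Its gradient in $x$ is
$$N=v(t+2)+\kappa\,v(\rho),\qquad\kappa=\frac{2(\rho-t)_+}{\partial_th(\rho,x)}.$$

None of this depends on $g$. We may therefore define $g$, with $k=3$, by the cross product
$$g(t,x)u=\beta(x)\,N(t,x)\times u,\qquad\beta(x)=\prod_{i=1}^3(x_i-1)(2-x_i)>0.$$
This $g$ is locally Lipschitz. The factor $\beta$ serves only to keep solutions in $\mathcal X$.

It remains to verify (A5). We have $a(\eta)u=\beta\,(v(\eta)\times N)\cdot u$. If $a(\eta)=0$ for some $\eta<t+2$, then $N$ is a multiple of $v(\eta)$, so $v(t+2)$ lies in the span of $v(\rho)$ and $v(\eta)$. This is impossible, because $\rho,\eta<t+2$ and the values of $v$ at any three distinct times are linearly independent (Vandermonde).

By construction, $L_gH^*=0$ everywhere. Under every input,
$$\frac{d}{dt}H^*=\partial_th(t+2,x)+2(\rho-t)_+\ \ge\ 2^{-5}\ln2 .$$
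At $x^\circ=(1.2,1.6,1.6)$ we have $\rho=1$ and $H^*(0,x^\circ)=-0.3<0<H^*(1,x^\circ)$. So for every $z>0$, the relatively open set $\{-z<H^*<0\}$ is nonempty and has positive measure. Inequality (2) then forces $\alpha(z)\ge2^{-5}\ln2$ for all $z>0$, even though $m'(0)=0$.

Here $a(M)=-\kappa\,a(R)$ whenever $t<\rho$. Cases B2 and B3 of the proof in [1] exclude such a cancellation by appeal to (A6). However, (A6) concerns the gradients of $h$ before multiplication by $\frac{\partial p}{\partial x}g$, and this multiplication need not preserve the sign of an inner product. In this example, every trajectory that reaches $H^*=0$ leaves $\{H^*\le0\}$ at once. Thus (A1)–(A6) do not imply that this set can be made forward invariant, contrary to the discussion following [1, Thm. 2].

## V. Conclusion

With the definitions of [1], the predictive CBF theorem follows from a single bound obtained by sliding the horizon along the nominal path. No controllability hypothesis and no derivative of the peak or violation time is needed. The original hypotheses do not guarantee a continuous class-$\mathcal K$ function, but (A2)–(A4) together with (A7) and $m'(0)=0$ do. Conditions under which the associated feedback is regular enough to give forward invariance are left for future study.

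## Appendix

*Proof of Lemma 3.* Split the set $\{H^*\le0<y(M)\}$ according to whether $M<t+T$ or $M=t+T$, and let $E$ be either part. On $E$ we have $t<R<M$ and $y(R)=0$.

Near a point of $E$, define $G=y(M(t,x);t,x)$ for the first part and $G=y(t+T;t,x)$ for the second. The function $G$ is continuously differentiable, by (A2) in the first case. At the point, $L_gG=a(M)$, because $y'(M)=0$ in the first case and $t+T$ does not depend on $x$ in the second.

By (A3), $m$ has a continuously differentiable inverse on $(0,m(T))$. Near the point we may thus define
$$r=t+m^{-1}(G-H^*).$$
This function equals $R$ on $E$ and is differentiable wherever $H^*$ is. Differentiating $H^*=G-m(r-t)$ gives
$$L_gH^*=a(M)-m'(R-t)\,L_gr .$$
The function $y(r(t,x);t,x)$ vanishes on $E$, so Lemma 1 gives
$$y'(R)\,L_gr+a(R)=0$$
at almost every point of $E$. Multiplying the first identity by $y'(R)$ and substituting the second yields (8). ∎
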